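# The Price of Strong Mixing in Simultaneous Empirical Bounds for Hilbert-Valued Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirzaei, Maurer, Kostic and Pontil proved empirical Bernstein inequalities for β-mixing processes in Hilbert space. Their argument handles $N$ processes at once, such as the covariance estimates of $N$ kernels, with a leading term of order $\sqrt{L/n}$, where $L=\ln(eN)$. We determine how much of this survives under α-mixing. Suppose that $\alpha(\tau)\le e^{-\Lambda(\tau)}$ for a summable rate that is, for example, polynomial or stretched exponential. Among all simultaneous confidence bounds valid under this assumption, the smallest width attainable on i.i.d. data has order
$$\min\Big\{1,\ \sqrt{L/n}\,\big(1+L/\Lambda(n)\big)\Big\}.$$
Under β-mixing the last factor is absent. For polynomial rates, informative bounds therefore exist exactly when $\ln N=o(n^{1/3}\ln^{2/3}n)$. The lower bound uses stationary processes whose past and future are almost uncorrelated, yet which hide a large bias in data that look i.i.d. An explicit empirical inequality gives the matching upper bound.

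## 1 Introduction

An empirical bound for dependent data must be valid for every process that obeys the assumed mixing rate. It should also be small when the data turn out to be benign. Mirzaei, Maurer, Kostic and Pontil [17] achieve both for the mean of a bounded process in Hilbert space. Their confidence radius has order
$$\sqrt{\frac{\tau\widehat V_\tau}{n}\ln\frac{4}{\delta(\tau)}}+\frac{\tau}{n}\ln\frac4{\delta(\tau)},\qquad \delta(\tau)=\delta-2\Big(\frac n{2\tau}-1\Big)\beta(\tau),$$
where $\widehat V_\tau$ is an empirical variance of averages over blocks of length $\tau$.

One use of these bounds in [17] is to choose among kernels, which calls for many bounds to hold together. Under β-mixing this is cheap. The blocks are replaced by independent ones only once, and a union bound over $N$ candidates then puts a factor $N$ inside the logarithms.

However, the coefficient $\beta$ deteriorates with the dimension of the state [7]. For $N$ independent copies of a process with $\beta(\tau)>0$, the joint coefficient tends to one as $N$ grows. The maximal correlation, which bounds the coefficient $\alpha$, does not change. It is therefore natural to try to replace $\beta$ by $\alpha$.

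We find the exact order of the cost of this replacement, for every possible estimator and radius. For polynomial rates there is no cost while $N$ is polynomial in $n$. Beyond that point, the factor $\sqrt{\ln N}$ becomes $(\ln N)^{3/2}/\ln n$, and this must be paid even when the data are independent.

**Previous Work** Empirical Bernstein inequalities go back to [1, 15]. Recent empirical inequalities treat self-adjoint operators [13] and regenerative Markov chains [9]. The closest work is [17], which relies on the blocking method of [21].

High-dimensional results for α-mixing data include [4, 5, 8], which work with geometric or stretched exponential rates. Under polynomial α-mixing, tail bounds such as those of [12] decay polynomially, so a union bound covers only polynomially many means. We know of no earlier simultaneous bound for $\exp(n^c)$ arbitrary bounded means under polynomial α-mixing. Nor do we know of a lower bound separating the two mixing assumptions by the width attainable on independent data.

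Requiring validity on a large class while measuring width on a smaller one is the viewpoint of honest and adaptive confidence sets [3, 11]. Our upper bound borrows four ideas: the Hilbert-space covariance inequality of Dehling and Philipp [6], the coordinatewise power map that Matoušek [14] used for expanders in $\ell_p$, the median of means [10, 18], and Cantor-type blocks [16]. The main new ingredient is the process in the lower bound.

**Contributions** **1)** We prove a lower bound for all simultaneous confidence bounds, which holds even if the maximal correlation between past and future is tiny at lag one. **2)** We prove an empirical inequality for $N$ Hilbert-valued means under α-mixing, with explicit constants. **3)** We show that the two match up to constants, for all $N$ and a broad class of rates.

## 2 Theoretical results

Let $(X_t)_{t\in\mathbb Z}$ be stationary, with $X_t=(X_t^1,\dots,X_t^N)$. Each $X_t^i$ lies in the unit ball of a nonzero separable real Hilbert space $\mathcal H_i$. We observe $X_1,\dots,X_n$ and estimate the means $\mu_i=\mathbb EX_1^i$. Throughout, $L=\ln(eN)$.

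### 2.1 Background on mixing coefficients

Let $\mathcal A=\sigma(X_t:t\le0)$ and $\mathcal B=\sigma(X_t:t\ge\tau)$. Define
$$\alpha(\tau)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\Pr(A\cap B)-\Pr A\Pr B|,\qquad \rho(\tau)=\sup_{F\in L^2(\mathcal A),\,G\in L^2(\mathcal B)}|\mathrm{Corr}(F,G)|.$$
The coefficient $\beta(\tau)$ is the total variation distance between the joint law of this past and future and the product of their laws. We have $\alpha\le\beta$ and $\alpha\le\rho$. By the Csáki–Fischer theorem, if the coordinate processes are independent, then $\rho(\tau)$ is the maximum of their individual coefficients. See [2] for these facts.

The following consequence of Grothendieck's inequality is known [6]. Its proof is recalled in Appendix B.1.

**Lemma 1.** *If $u$ and $v$ take values in the unit ball of a separable Hilbert space and are $\mathcal A$- and $\mathcal B$-measurable respectively, then $|\mathbb E\langle u,v\rangle-\langle\mathbb Eu,\mathbb Ev\rangle|\le8\alpha(\tau)$.*

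We call a nondecreasing function $\Lambda:[1,\infty)\to(0,\infty)$ *admissible* if $\sum_{\tau\ge1}e^{-\Lambda(\tau)}<\infty$ and $\Lambda(x)/x^\gamma$ is nonincreasing for some $\gamma\in(0,1)$. Examples are $\Lambda(x)=x^\gamma$, and $\Lambda(x)=a\ln(1+x)$ with $a>1$, for which $\gamma=3/4$ works.

### 2.2 Optimal simultaneous bounds for vector-valued processes

A *certificate* is a family $(\hat\mu_i,r_i)_{i\le N}$ of centers and nonnegative radii, each a measurable function of the sample. It is *correct* if $\|\hat\mu_i-\mu_i\|\le r_i$ for all $i$. It is *valid* on a class of processes if it is correct with probability at least $1-\delta$ under each of them. Its *width* is the supremum of $\mathbb E\max_ir_i$ over all i.i.d. processes.

Let $w_\alpha(n,N)$ be the infimum of the widths of certificates valid for all stationary processes with $\alpha(\tau)\le e^{-\Lambda(\tau)}$ for every $\tau\ge1$. Define $w_\beta(n,N)$ in the same way with $\beta$.

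**Theorem 1.** *Fix an admissible $\Lambda$ and $\delta\in(0,1/4]$. For all $n\ge n_0(\Lambda,\delta)$ and all $N\ge1$,*
$$w_\beta(n,N)\asymp\min\Big\{1,\sqrt{\frac Ln}\Big\},\qquad w_\alpha(n,N)\asymp\min\Big\{1,\sqrt{\frac Ln}\Big(1+\frac L{\Lambda(n)}\Big)\Big\}.$$
*The implied constants depend only on $\Lambda$ and $\delta$.*

The theorem gives the following ranges.

| Assumption | Width $O(\sqrt{L/n})$ for $L=o(n)$ | Width tends to zero |
|---|---|---|
| $\beta(\tau)\le e^{-\Lambda(\tau)}$ | always | iff $L=o(n)$ |
| $\alpha(\tau)\le e^{-\tau^\gamma}$ | iff $L=O(n^\gamma)$ | iff $L=o(n^{(1+2\gamma)/3})$ |
| $\alpha(\tau)\le(1+\tau)^{-a}$ | iff $L=O(\ln n)$ | iff $L=o(n^{1/3}\ln^{2/3}n)$ |

The lower bound holds in a stronger form. It needs validity only on a much smaller class, and it applies to a constant fraction of the radii.

**Theorem 2.** *Let $n\ge80$, let $\lambda\ge\ln n$, and let $J\ge1$ be an integer with $4J^3\lambda\le n$ and $\ln N\ge1100J\lambda$. Suppose that a certificate is valid for all stationary $\{-1,1\}^N$-valued processes with independent coordinates and*
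$$\rho(\tau)\le e^{-\lambda\lceil\tau/n\rceil}\qquad\text{for all }\tau\ge1.\tag{1}$$
*Then there is an i.i.d. process under which, with probability at least $1-2\delta-o(1)$, at least $N/4$ of the radii satisfy*
$$r_i\ge\frac18\sqrt{\frac{J^3\lambda}{n}}.$$
*The term $o(1)$ tends to zero as $n\to\infty$, uniformly in the other parameters.*

For example, one may assume that every function of the past has correlation at most $n^{-100}$ with every function of the future, with no gap between them. The exponent $3/2$ of $\ln N$ remains.

The upper bound turns confidence balls for individual means into simultaneous ones. It compares the two ends of the trajectory and pools their disagreement over all $N$ processes.

**Theorem 3.** *Let $m=\lfloor n/3\rfloor\ge1$ and $p>0$. Let $(U_i,R_i)$ be computed from the first $m$ observations and $(V_i,R_i')$ from the last $m$. Assume that for each $i$,*
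$$\Pr\{\|U_i-\mu_i\|>R_i\}\le p,\qquad \Pr\{\|V_i-\mu_i\|>R'_i\}\le p.$$
*Put $D=\max_i\big(\|U_i-V_i\|+|R_i-R_i'|\big)$.*

*(i) If $(p+8\alpha(m))/\delta\le\theta<1$, then with probability at least $1-\delta$,*
$$\|U_i-\mu_i\|\le R_i+D\Big(1+\frac{eL}{\ln(1/\theta)}\Big)\qquad\text{for all }i.$$

*(ii) If $p+\beta(m)\le\delta$, then with probability at least $1-\delta$ we have $\|U_i-\mu_i\|\le R_i+D$ for all $i$.*

Neither $p$ nor $\alpha(m)$ has to be small compared with $1/N$. The radii $R_i$ may themselves be empirical Bernstein radii. The dependence on the data is essential: at polynomial rates, a deterministic bound on the errors of the sample means becomes trivial long before the threshold in the table (Remark 1).

### 2.3 Proofs

***Sketch of proof*** (complete proofs are in the supplementary material). For Theorem 2, a coin is given a hidden bias that is usually zero. Very rarely, the bias climbs a staircase of $J$ steps and descends again. Each step has height $\Delta=\sqrt{J\lambda/n}$ and lasts about $n$ time units. A sample sees at most one change of level, and among $N$ coordinates such a change cannot be told from noise. A coordinate observed on the top step looks exactly like a coin with mean $J\Delta$, although its true mean is nearly zero.

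By itself this process mixes badly, because an ascent in the past predicts a descent in the future. We therefore add other excursions. They are arranged so that, wherever an excursion is cut, one of its two sides is explained by a far more likely excursion. This forces the maximal correlation to be small. Each such layer of explanations costs a factor $e^{-O(\lambda)}$ in probability. We reach height $J$ with only $O(J)$ layers, using short spikes that are too narrow to be detected. Hence $\ln N\approx J\lambda$ coordinates suffice.

For Theorem 3, we raise the errors at each end of the trajectory to the power $L/2$ and normalize them to unit vectors in $\mathbb R^N$. By Lemma 1 these two vectors are nearly orthogonal. This is impossible if the largest error greatly exceeds the observed disagreement $D$. Theorem 1 follows by taking $U_i$ and $V_i$ to be medians of means on suitably spaced blocks.

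## 3 Applications

**Covariance estimation** Let $(Y_t)$ be stationary with $\alpha(\tau)\le e^{-\Lambda(\tau)}$, and let $\phi_1,\dots,\phi_N$ be feature maps of norm at most one. Apply Theorem 1 to $X_t^i=\phi_i(Y_t)\otimes\phi_i(Y_t)$. This gives simultaneous Hilbert–Schmidt confidence balls for the $N$ covariance operators, of width $O\big(\sqrt{L/n}\,(1+L/\Lambda(n))\big)$. The certificate uses only distances between block averages, so it can be computed from the kernel matrices.

The order in Theorem 1 is optimal over choices of kernels. Indeed, take states in $\{0,1\}^N$ and $\phi_i(y)=y_i$. The $i$-th covariance is then the mean of the $i$-th coordinate, and the lower bounds apply after an affine change of variable.

**Learning dynamical systems** Let $G_1,\dots,G_N$ be fixed forecasting operators of norm at most one. Their risks are four times the means of
$$X_t^i=\tfrac14\|\phi_i(Y_{2t})-G_i^*\phi_i(Y_{2t-1})\|^2.$$
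This process obeys the same mixing bound as $(Y_t)$, so all $N$ risks have simultaneous two-sided bounds of the width above. Taking $G_i=0$ in the preceding example shows that the order is again optimal. The observed process in this lower bound is not assumed to be Markov, so the statement concerns partially observed systems.

## 4 Conclusion

For simultaneous empirical bounds, β-mixing can be weakened to α-mixing at no cost in order as long as $\ln N=O(\Lambda(n))$. Beyond that range the width grows by the factor $\ln N/\Lambda(n)$ until it becomes trivial, whatever estimator or variance proxy is used.

We have not optimized the constants. Theorem 1 does not cover geometric or non-summable rates, and it does not address classes restricted to Markov chains. It also remains open whether a bound for a single selected model can be narrower than a bound for all models.

## References

1. J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoret. Comput. Sci.* 410, 2009.
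2. R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys* 2, 2005.
3. T. T. Cai, M. G. Low. An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* 32, 2004.
4. J. Chang, X. Chen, M. Wu. Central limit theorems for high dimensional dependent data. arXiv:2104.12929.
5. J. Dedecker, M. Kroll, F. Merlevède, M. Wendler. The empirical process of strongly mixing data. arXiv:2612.26461.
6. H. Dehling, W. Philipp. Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* 10, 1982.
7. F. Han, W. B. Wu. Probability inequalities for high dimensional time series under a triangular array framework. arXiv:1907.06577.
8. J. B. Hill. Max-laws of large numbers for weakly dependent high dimensional arrays with applications. arXiv:2505.22423.
9. D. Jerison. A data-dependent DKW inequality for regenerative Markov chains. arXiv:2606.30866.
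10. M. Lerasle, R. I. Oliveira. Robust empirical mean estimators. arXiv:1112.3914.
11. K.-C. Li. Honest confidence regions for nonparametric regression. *Ann. Statist.* 17, 1989.
12. A. Lovas, M. Tukora. Robust nonparametric methods for α-mixing sequences via median-of-means. arXiv:2610.15974.
13. D. Martinez-Taboada, A. Ramdas. Intrinsic-dimension empirical Bernstein inequalities for bounded self-adjoint operators. arXiv:2605.15278.
14. J. Matoušek. On embedding expanders into $\ell_p$ spaces. *Israel J. Math.* 102, 1997.
15. A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
16. F. Merlevède, M. Peligrad, E. Rio. Bernstein inequality and moderate deviations under strong mixing conditions. *High Dimensional Probability V*, 2009.
17. E. Mirzaei, A. Maurer, V. R. Kostic, M. Pontil. An empirical Bernstein inequality for dependent data in Hilbert spaces and applications. arXiv:2507.07826.
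18. A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
19. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.
20. G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49, 2012.
21. B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22, 1994.

---

# Supplementary Material

## A The lower bound

We work under the assumptions of Theorem 2. Set
$$\Delta=\sqrt{J\lambda/n},\quad k=\lceil3\log_2J\rceil,\quad B=\lceil n/2^k\rceil,\quad T=2^kB,\quad q=e^{-30\lambda},\quad \varepsilon=N^{-2/3}.$$
Since $J^3\le2^k\le2J^3\le n/2$, we have
$$J\Delta\le\tfrac12,\qquad k\le3J,\qquad n\le T\le2n,\qquad BJ^2\Delta^2\le T\lambda/n\le2\lambda.\tag{2}$$

For a function $h$ from a finite set of times to $\{0,\dots,J\}$, let $Q_h$ be the law of independent signs with means $\Delta h(t)$. For two such functions, direct computation gives
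$$\sum_z\frac{Q_h(z)^2}{Q_{h'}(z)}=\prod_t\Big(1+\frac{\Delta^2(h(t)-h'(t))^2}{1-\Delta^2h'(t)^2}\Big)\le\exp\Big(\frac43\Delta^2\sum_t(h(t)-h'(t))^2\Big).\tag{3}$$

### A.1 The excursions

Write $[j]_m$ for the letter $j$ repeated $m$ times. The *staircase* $S_b$ is the word $[1]_T[2]_T\cdots[b]_T$, and it is empty if $b\le0$. Its reversal is $S_b^*$.

For integers $1\le j\le J$ and $0\le s\le k$, put $d=j-s$. For $l,l'\in\{d-2,d-1\}$, define
$$W(j,s,l,l')=S_l\,[j]_{T/2^s}\,S_{l'}^*,\qquad \operatorname{rank}W(j,s,l,l')=d+l+l'+3k+2.$$
The middle part is the *spike*. Words with different parameters are treated as distinct, even if their letters agree. There are at most $16J^2$ words. Their lengths are at most $4Jn$, and their ranks lie between $1$ and $3J+3k\le12J$.

For $1\le b\le J$, the *pyramid* $\Pi_b=W(b,0,b-1,b-1)$ begins with $S_b$, ends with $S_b^*$, and has rank $3b+3k$. Hence
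$$\operatorname{rank}W(j,s,l,l')-\operatorname{rank}\Pi_b\ge3(d-b)-2.\tag{4}$$

A *placement* $x$ is a word together with a starting position in $\mathbb Z$. We view it as a function on $\mathbb Z$ that is zero outside the word, and give it the weight $p_x=\varepsilon q^{\operatorname{rank}x}$. The *empty placement* is the zero function, with weight one. At most $16J^2\cdot5Jn\le20n^2$ placements meet $[1,n]$, so
$$\sum_{x\text{ meets }[1,n]}p_x\le20n^2q\,\varepsilon\le\varepsilon.\tag{5}$$

The first property we need is that every placement is nearly constant on the observation window.

**Lemma 2.** *For every placement $x$ there is $c\in\{0,\dots,J\}$ with $\sum_{t=1}^n(x(t)-c)^2\le6n$.*

*Proof.* Each step of a staircase has length $T\ge n$. If $[1,n]$ misses the spike, then $x$ takes at most two consecutive values there, and either can serve as $c$.

Otherwise take $c=(d-1)_+$. Off the spike, the values of $x$ in $[1,n]$ are $(d-1)_+$ or $(d-2)_+$. On the spike, $0\le j-c\le s+1$. The sum is therefore at most $n+(s+1)^22^{-s}T\le n+\frac94\cdot2n$. ∎

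The second property is that one side of every cut has a more likely explanation.

**Lemma 3.** *Let $\tau\ge1$, and let the placement $x$ meet both $(-\infty,0]$ and $[\tau,\infty)$. There is a placement $x'$, possibly empty, such that*
$$p_x\le q^{\lceil\tau/(10n)\rceil}p_{x'}$$
*and, on one of these two half-lines, $x$ and $x'$ differ in at most $B$ positions.*

*Proof.* Let $W=W(j,s,l,l')$ be the word of $x$. It covers all the positions $0,\dots,\tau$.

First let $\tau\le10n$. It suffices to find a suitable $x'$ that is empty or has lower rank.

Suppose that $W=uv$, where $u$ is empty or a prefix of a word of lower rank, and $v$ is empty or a suffix of a word of lower rank. If position $0$ lies in $u$, align the first of these words with the left end of $x$. It then agrees with $x$ on $(-\infty,0]$. If position $0$ lies in $v$, align the second with the right end of $x$. It then agrees with $x$ on $[1,\infty)$. Such a factorization exists in the first two of the following three cases.

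*(a) $l=d-1$ or $l'=d-1$.* By symmetry assume $l=d-1$. Take $u=S_{d-1}$. It is empty or a prefix of $\Pi_{d-1}$, which has lower rank by (4). The rest of $W$ is a suffix of $W(j,s,d-2,l')$, whose rank is smaller by one.

*(b) $l=l'=d-2$ and $s<k$.* The word $W(j,s+1,l,l')$ belongs to our family, and its rank is smaller by one. Split $W$ in the middle of its spike. The left part is a prefix of that word and the right part is a suffix of it.

*(c) $l=l'=d-2$ and $s=k$.* The spike has length $B$. If position $0$ lies in $S_l^*$, align $\Pi_l$ with the right end of $x$. It agrees with $x$ on $[1,\infty)$. Otherwise align $\Pi_l$ with the left end of $x$, or use the empty placement if $l\le0$. On $(-\infty,0]$ the two functions then differ only within the spike. By (4), $\Pi_l$ has lower rank than $W$.

Now let $\tau>10n$, so that $\tau>5T$. Of the positions $1,\dots,\tau-1$, at least $(\tau-1-T)/2$ lie in one of the two staircases. By symmetry assume that it is $S_l$. Put
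$$\nu=\Big\lfloor\frac{\tau-1-T}{2T}\Big\rfloor\ge\frac{\tau-3T}{2T}\ge\frac{\tau}{5T}\ge\frac\tau{10n}.$$
Position $0$ is followed by at least $\nu T$ letters of $S_l$. So it lies in the initial part $S_{l-\nu}$, and in particular $l-\nu\ge1$. Align $\Pi_{l-\nu}$ with the left end of $x$. It agrees with $x$ on $(-\infty,0]$, and by (4) its rank is smaller by at least $3\nu+1$. ∎

### A.2 The process and its maximal correlation

Let $\xi_x$ be independent Bernoulli variables with means $p_x$, indexed by the nonempty placements. Call $x$ *active* if $\xi_x=1$. Let $h$ be the pointwise maximum of zero and all active placements. Given $\xi$, let $(Z_t)$ be independent signs with means $\Delta h(t)$. The process $(Z_t)$ is stationary.

**Lemma 4.** *The process $(Z_t)$ satisfies (1).*

*Proof.* By density, it suffices to consider a function $F$ of finitely many $Z_t$ with $t\le0$ and a function $G$ of finitely many $Z_t$ with $t\ge\tau$. Let both have mean zero and variance one. Put $f=\mathbb E[F\mid\xi]$ and $g=\mathbb E[G\mid\xi]$. These depend on finitely many $\xi_x$, and conditional independence gives $\mathbb E[FG]=\mathbb E[fg]$.

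Write $f^{x,b}$ for $f$ with $\xi_x$ set to $b$, and $\partial_xf=f^{x,1}-f^{x,0}$. Reveal the $\xi_x$ one at a time. The martingale increment of $f$ at $x$ is $(\xi_x-p_x)$ times the conditional expectation of $\partial_xf$ given the earlier variables, and likewise for $g$. Orthogonality of the increments and the Cauchy–Schwarz inequality give
$$|\mathbb E[fg]|\le\sum_xp_x\,\|\partial_xf\|_2\,\|\partial_xg\|_2.\tag{6}$$
A term vanishes unless $x$ meets both half-lines. Such an $x$ covers position $1$, so at most $20n^2$ terms remain.

Fix one of them and take $x'$ from Lemma 3. Assume that the half-line in that lemma is $(-\infty,0]$; in the other case exchange $f$ and $g$. Since $\mathbb Eg^2\le1$ and $p_x\le1/2$,
$$\|\partial_xg\|_2\le p_x^{-1/2}+(1-p_x)^{-1/2}\le2p_x^{-1/2}.$$

For $f$ we can do better. Given $\xi$, the number $f^{x,1}$ is the expectation of $F$ under $Q_{h\vee x}$. On $(-\infty,0]$, the functions $h\vee x$ and $h\vee x'$ differ in at most $B$ positions, and by at most $J$ in each. By Cauchy–Schwarz, (3) and (2),
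$$(f^{x,1})^2\le e^{3\lambda}\,\mathbb E_{Q_{h\vee x'}}F^2.$$
The average of the last expectation over $\xi$ is $\mathbb E[F^2\mid\xi_{x'}=1]\le1/p_{x'}$. If $x'$ is empty, the average is $1=1/p_{x'}$. Also $\|f^{x,0}\|_2\le\sqrt2$. Hence
$$\|\partial_xf\|_2\le2e^{3\lambda/2}p_{x'}^{-1/2}.$$

Each term of (6) is thus at most $4e^{3\lambda/2}\sqrt{p_x/p_{x'}}$. Using Lemma 3 and $80n^2\le e^{3\lambda}$, we obtain
$$\rho(\tau)\le e^{5\lambda}e^{-15\lambda\lceil\tau/(10n)\rceil}\le e^{-10\lambda\lceil\tau/(10n)\rceil}\le e^{-\lambda\lceil\tau/n\rceil}.\qquad∎$$

### A.3 Proof of Theorem 2

Give each coordinate an independent random *type* $c\in\{0,\dots,J\}$, with probabilities $\pi_J=1/2$ and $\pi_c=1/(2J)$ for $c<J$. Given the types, we generate independent coordinate processes in one of two ways.

* In the *null model*, a coordinate of type $c$ consists of i.i.d. signs with mean $c\Delta$.
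* In the *alternative model*, the same holds except that each coordinate of type $0$ is a copy of $(Z_t)$.

Given the types, the null process is i.i.d. The alternative process satisfies (1), by Lemma 4 and the Csáki–Fischer theorem. So in both models the certificate is correct with probability at least $1-\delta$.

*Step 1: the two models produce almost the same sample.* Let $Q_c$ be the law of $n$ i.i.d. signs with mean $c\Delta$, and let $P_Z$ be the law of $(Z_1,\dots,Z_n)$. After averaging over the types, the laws of the sample are $\mathsf Q^{\otimes N}$ and $\mathsf P^{\otimes N}$, where
$$\mathsf Q=\sum_c\pi_cQ_c,\qquad \mathsf P=\mathsf Q+\pi_0(P_Z-Q_0).$$
By (5), two or more active placements meet $[1,n]$ with probability at most $\varepsilon^2$. Replace $h$ by zero on that event. This changes $\mathsf P$ by at most $\varepsilon^2$ in total variation, and turns it into
$$\mathsf P'=\mathsf Q+\sigma(\mathsf R-Q_0).$$
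Here $0\le\sigma\le\varepsilon$, and $\mathsf R$ is a mixture of the laws $Q_x$ of single placements restricted to $[1,n]$.

We have $\mathsf Q\ge Q_c/(2J)$ for every $c$. Lemma 2, (3) and convexity therefore give $\sum\mathsf R^2/\mathsf Q\le2Je^{8J\lambda}$. Also $\sum Q_0^2/\mathsf Q\le2J$. Thus
$$\chi^2(\mathsf P'\|\mathsf Q)\le4J\varepsilon^2e^{8J\lambda}\le\varepsilon^2e^{10J\lambda}.$$
Since $N\varepsilon^2=N^{-1/3}\le e^{-366J\lambda}$, it follows that
$$\mathrm{TV}(\mathsf P^{\otimes N},\mathsf Q^{\otimes N})\le N\varepsilon^2+\sqrt{\exp\big(N\varepsilon^2e^{10J\lambda}\big)-1}=o(1).\tag{7}$$

*Step 2: in the alternative model, many balls reach far from the sample mean.* Let $\bar X_i$ be the sample mean of coordinate $i$. Let $E$ be the event that at least $5N/16$ indices satisfy
$$|\hat\mu_i-\bar X_i|+r_i\ge J\Delta/2.\tag{8}$$
This event depends only on the sample.

Fix a placement of $\Pi_J$ whose top step covers $[1,n]$. Call a coordinate an *impostor* if it has type $0$ and this placement is active in its copy of $\xi$. This has probability
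$$\eta\ge\frac{\varepsilon q^{12J}}{2J}\ge\varepsilon e^{-361J\lambda},$$
so $N\eta\ge n^5$. By (5), the stationary mean of a coordinate of type $0$ is $\mu_*=\Delta\,\mathbb Eh(1)\le\varepsilon J\Delta\le J\Delta/4$.

Let $A$ be the set of coordinates that are impostors or have type $J$. Both kinds produce data with law exactly $Q_J$. Therefore, conditionally on $A$ and the whole sample, the members of $A$ are impostors independently, each with probability $\eta/(\frac12+\eta)\ge\eta$.

Put $A'=\{i\in A:|\hat\mu_i-\mu_*|>r_i\}$. This set is determined by $A$ and the sample. If the certificate is correct, $A'$ contains no impostor. Hence
$$\Pr\{\text{the certificate is correct and }|A'|\ge N/16\}\le e^{-N\eta/16}=o(1).$$

With probability $1-o(1)$ we also have $|A|\ge7N/16$. By Chebyshev's inequality, an average of $n$ i.i.d. signs deviates from its mean by more than $J\Delta/4$ with probability at most $16/(J^3\lambda)=o(1)$. By Markov's inequality, with probability $1-o(1)$ at most $N/16$ members of $A$ have $|\bar X_i-J\Delta|>J\Delta/4$.

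Remove these members and $A'$ from $A$. With probability at least $1-\delta-o(1)$, at least $5N/16$ indices remain. Each satisfies
$$|\hat\mu_i-\bar X_i|+r_i\ge|\bar X_i-\mu_*|\ge J\Delta/2.$$
Thus $E$ has probability at least $1-\delta-o(1)$ in the alternative model.

*Step 3: return to the null model.* By (7), $E$ has probability at least $1-\delta-o(1)$ in the null model too. There, by the same Chebyshev and Markov bounds, with probability $1-o(1)$ at most $N/16$ coordinates have $|\bar X_i-\mu_i|>J\Delta/4$.

So with probability at least $1-2\delta-o(1)$, the certificate is correct and at least $N/4$ indices satisfy both (8) and $|\bar X_i-\mu_i|\le J\Delta/4$. For these indices $2r_i+J\Delta/4\ge J\Delta/2$, that is, $r_i\ge J\Delta/8$. Some fixed choice of the types attains at least this probability, and it defines the required i.i.d. process. ∎

**Remark 1.** A simpler family shows why the radius in Theorem 3 must depend on the data. Use the words $[1]_{2^s}$ for $0\le s\le\lceil\log_2n\rceil$, with weights $q^{s+1}$, and observe $h$ itself. Each word of length greater than one consists of two copies of the preceding word. So (6) has at most $4n$ nonzero terms, each at most $4\sqrt q$, and none if $\tau\ge2n$. Hence (1) holds.

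The mean is at most $4nq$, while $h\equiv1$ on $[1,n]$ with probability at least $q^{\lceil\log_2n\rceil+1}$. Among $\exp(C\lambda\ln n)$ independent copies, with $C$ a large absolute constant, some sample mean therefore errs by $1-o(1)$ with probability $1-o(1)$.

## B The upper bound

### B.1 Proof of Lemma 1

By approximation, assume that $u$ and $v$ take the values $u_a$ and $v_b$ on finite partitions $(A_a)$ and $(B_b)$. Put $m_{ab}=\Pr(A_a\cap B_b)-\Pr A_a\Pr B_b$. For signs $s_a$ and $t_b$, the sum $\sum m_{ab}s_at_b$ is the covariance of two sign variables. Its absolute value is therefore at most $4\alpha(\tau)$.

Grothendieck's inequality [20] states that for vectors in the unit ball of a real Hilbert space,
$$\Big|\sum m_{ab}\langle u_a,v_b\rangle\Big|\le K_G\max_{s_a,t_b=\pm1}\Big|\sum m_{ab}s_at_b\Big|,$$
with $K_G<2$. The lemma follows. ∎

### B.2 Proof of Theorem 3

Put
$$x_i=(\|U_i-\mu_i\|-R_i)_+,\qquad y_i=(\|V_i-\mu_i\|-R_i')_+,\qquad z_i=\min(x_i,y_i).$$
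Then $|x_i-y_i|\le D$, so both $x_i$ and $y_i$ are at most $z_i+D$. The vectors $x$ and $y$ depend on parts of the sample that are at least $m$ time units apart.

(i) Let $\|\cdot\|_L$ be the $\ell_L$ norm on $\mathbb R^N$. Define $u_i=(x_i/\|x\|_L)^{L/2}$, with $u=0$ if $x=0$. Define $v$ from $y$ in the same way. Both vectors lie in the Euclidean unit ball. By Cauchy–Schwarz,
$$\|\mathbb Eu\|_2^2\le\sum_i\Pr\{x_i>0\}\,\mathbb Eu_i^2\le p,$$
and likewise for $v$. Lemma 1 gives $\mathbb E\langle u,v\rangle\le p+8\alpha(m)\le\delta\theta$. Since $\langle u,v\rangle\ge0$, Markov's inequality shows that $\langle u,v\rangle\le\theta$ with probability at least $1-\delta$.

On this event, using $N^{1/L}\le e$,
$$\|z\|_L^L\le\sum_i(x_iy_i)^{L/2}\le\theta\big(\|x\|_L\|y\|_L\big)^{L/2}\le\theta\big(\|z\|_L+eD\big)^L.$$
Taking $L$-th roots and rearranging gives
$$\max_iz_i\le\|z\|_L\le\frac{eD}{\theta^{-1/L}-1}\le\frac{eDL}{\ln(1/\theta)}.$$
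The claim follows from $x_i\le z_i+D$.

(ii) Let $I$ be the first index that maximizes $x_i$. If $x$ and $y$ were independent, we would have $\Pr\{y_I>0\}\le p$. Hence $\Pr\{y_I>0\}\le p+\beta(m)\le\delta$. When $y_I=0$, every $x_i$ is at most $x_I\le D$. ∎

### B.3 An estimator for a single process

**Lemma 5.** *Let $\Lambda$ be admissible. There are constants $c_0\in(0,1]$ and $C_0$, depending only on $\Lambda$, with the following property. For every power of two $M\le c_0\Lambda(m)$, there is an estimator $U$, based on $m$ consecutive observations in the unit ball of a Hilbert space, such that:*

*(a) for every stationary process with mean $\mu$ and $\alpha(\tau)\le e^{-\Lambda(\tau)}$ for all $\tau$,*
$$\Pr\{\|U-\mu\|>C_0\sqrt{M/m}\}\le e^{-M};$$

*(b) for every i.i.d. process with mean $\mu$ and every $t>0$,*
$$\Pr\{\|U-\mu\|>3t\}\le4^Me^{-mt^2/32}.$$

*Proof.* Put
$$\kappa=\frac{1-2^{1-1/\gamma}}4,\qquad c_0=\frac{\kappa^\gamma}{8\max\{1,\Lambda(1)\}},\qquad g_\ell=\kappa m2^{-\ell/\gamma}.$$
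Since $\Lambda(m)\le\Lambda(1)m^\gamma$, we have $M\le m/8$, and $g_\ell\ge1$ whenever $2^\ell\le M$. For these $\ell$, admissibility gives
$$\Lambda(g_\ell)\ge\kappa^\gamma2^{-\ell}\Lambda(m)\ge5M2^{-\ell}.\tag{9}$$

Start with the interval $[1,m]$, of depth $0$ and length $m_0=m$. An interval of depth $\ell$ has two children, its initial and final segments of length $m_{\ell+1}=\lfloor(m_\ell-g_\ell)/2\rfloor$. They are at least $g_\ell$ time units apart. Stop at depth $\log_2M$, where there are $M$ *leaves*. Since $\sum_\ell2^\ell g_\ell\le m/4$, at every depth
$$2^\ell m_\ell\ge m-m/4-2M\ge m/2.$$
So each leaf has length at least $m/(2M)$.

For each leaf average, consider the smallest closed ball around it that contains more than half of the leaf averages. Let $U$ be the first leaf average for which this radius is minimal. If more than half of the averages lie within $t$ of $\mu$, the minimal radius is at most $2t$, and the ball around $U$ contains one of those averages. Hence $\|U-\mu\|\le3t$.

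(a) Put $v_0=1+16\sum_\tau e^{-\Lambda(\tau)}$. By Lemma 1, a leaf average has mean squared error at most $2v_0M/m$. Call a leaf *bad* if its error exceeds $\sqrt{2e^5v_0M/m}$. This has probability at most $e^{-5}$.

Let $b(I)$ count the bad leaves in $I$, and let $\psi_\ell$ be the maximum of $\mathbb Ee^{5b(I)}$ over intervals $I$ of depth $\ell$. At the leaves, $\psi_\ell\le2$. Two variables with values in $[0,K]$, separated by lag $\tau$, have covariance at most $K^2\alpha(\tau)$, as one sees by integrating over their level sets. Apply this to the two children of an interval, with $K^2=e^{5M2^{-\ell}}$. By (9),
$$\psi_\ell\le\psi_{\ell+1}^2+1.$$
As $\psi_{\ell+1}\ge1$, this implies $\psi_\ell+1\le(\psi_{\ell+1}+1)^2$, and hence $\psi_0\le3^M$. At least half of the leaves are therefore bad with probability at most $3^Me^{-5M/2}\le e^{-M}$. This proves (a) with $C_0=3\sqrt{2e^5v_0}$.

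(b) By [19, Theorem 3.5], the average of $m'$ independent centered Hilbert-valued variables of norm at most $2$ has norm greater than $t$ with probability at most $2e^{-m't^2/8}$. The leaves are now independent. So at least half of them err by more than $t$ with probability at most
$$2^M\big(2e^{-mt^2/(16M)}\big)^{M/2}\le4^Me^{-mt^2/32}.\qquad∎$$

## C Proof of Theorem 1

Below, $C$ denotes constants depending only on $\Lambda$ and $\delta$. Summability and monotonicity give $ne^{-\Lambda(n)}\to0$, and admissibility gives $\Lambda(n)\le\Lambda(1)n^\gamma$. So for large $n$, with $m=\lfloor n/3\rfloor$,
$$\ln n\le\Lambda(n)\le n/4,\qquad \Lambda(m)\ge\Lambda(n)/4.$$

*Upper bounds.* The certificate $\hat\mu_i=0$, $r_i=1$ is always correct, so both widths are at most one.

Let $M$ be the largest power of two not exceeding $\min\{c_0\Lambda(m),\,4L\ln(9/\delta)\}$. For large $n$ we have $M\ge2\ln(9/\delta)$. Compute $U_i$ and $V_i$ by Lemma 5 from the first and last $m$ observations, and take $R_i=R_i'=C_0\sqrt{M/m}$.

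The assumptions of Theorem 3 hold with $p=e^{-M}$. Moreover, the relevant mixing coefficient at lag $m$ is at most $e^{-M}$. On the α-class we may therefore take $\theta=e^{-M/2}$ in part (i), which gives the valid radius
$$C_0\sqrt{M/m}+D\,(1+2eL/M).$$
On the β-class, part (ii) gives the valid radius $C_0\sqrt{M/m}+D$.

For i.i.d. data, Lemma 5(b) and a union bound give $\Pr\{D>6t\}\le2N4^Me^{-mt^2/32}$. Integration yields
$$\mathbb ED\le C\sqrt{(M+L)/m}\le C\sqrt{L/n}.$$
Since $M\le CL$ and $L/M\le C(1+L/\Lambda(n))$, both upper bounds follow.

*Lower bounds.* Identify $\mathbb R$ with a line in each $\mathcal H_i$. Projecting the centers onto these lines preserves correctness for real data, so it suffices to consider sign-valued processes.

We first give the standard bound for independent data. Put $\Delta_0=\frac14\min\{1,\sqrt{L/n}\}$. Compare fair independent signs with the mixture in which one uniformly chosen coordinate has mean $\Delta_0$. Their $\chi^2$ divergence is
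$$\frac{(1+\Delta_0^2)^n-1}{N}\le\frac{e^{L/16}-1}{N}\le\frac{e^L-1}{16N}\le\frac e{16},$$
so their total variation distance is at most $1/4$.

Under the mixture, some ball of a valid certificate contains $\Delta_0$ with probability at least $1-\delta$. Under fair signs, some ball therefore contains both $0$ and $\Delta_0$ with probability at least $1-2\delta-\frac14\ge\frac14$. Thus both widths are at least $\Delta_0/8$. This proves the lower bound for $w_\beta$, and also for $w_\alpha$ when $\ln N<1100\,\Lambda(n)$.

In the remaining case, put $\lambda=\Lambda(n)$ and
$$J=\Big\lfloor\min\Big\{\frac{\ln N}{1100\lambda},\ \Big(\frac n{4\lambda}\Big)^{1/3}\Big\}\Big\rfloor\ge1.$$
Admissibility gives $\Lambda(\tau)\le\lambda\lceil\tau/n\rceil$ for all $\tau\ge1$. Since $\alpha\le\rho$, every process satisfying (1) belongs to the α-class. For large $n$ the probability in Theorem 2 is at least $1/4$. Hence
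$$w_\alpha(n,N)\ge\frac1{32}\sqrt{\frac{J^3\lambda}{n}}\ge\frac1C\min\Big\{1,\ \sqrt{\frac Ln}\,\frac{L}{\Lambda(n)}\Big\}.$$
As $L\ge\Lambda(n)$ in this case, this is the required order. ∎
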